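\documentclass{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\Obs}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\chk}{\mathsf{check}}
\newcommand{\rst}{\mathsf{reset}}
\newcommand{\nop}{\mathsf{nop}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dom}{\operatorname{dom}}

\title{Verification of Rational Information Flow Properties beyond
Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
B\'erard and Mullins proved that rational information flow properties
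(RIFPs) are decidable on regular languages. We extend this decidability
result to a strictly larger family, and to properties that may also use
concatenation, star and shuffle. The systems are nondeterministic
automata with silent moves and any number of counters. A counter can be
incremented, reset, or checked against a fixed set $S$ of forbidden
values and then reset. We construct a decidable set $S$, not ultimately
periodic, for which language inclusion of these automata is decidable.
Their languages are closed under intersection, rational transductions
and the rational operations, and each additional counter adds expressive
power. The set $S$ is built for this purpose, and we give no complexity
bound. We also show that negation cannot be added: for an arbitrary
language $L$, the RIFPs that may mention both $L$ and its complement are
decidable if and only if $L$ is regular.

\keywords{Information flow, Rational transducers, Infinite-state
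systems, Language inclusion, Weighted automata, Regular separability.}
\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
Many confidentiality requirements compare two views of the set of traces
of a system. B\'erard and Mullins~\cite{BM} capture them as rational
information flow properties (RIFPs): inclusions between languages
obtained from the traces by rational transductions, unions and
intersections. Opacity of regular secrets, intransitive
non-interference, Mantel's basic security predicates (BSPs) and
conditional anonymity all have this form. The main result of~\cite{BM}
is a criterion: RIFPs are decidable on any family that is effectively
closed under these three operations and has decidable inclusion. It is
applied to the regular languages, and that paper ends by asking for
which infinite systems the BSPs can be verified.

We know of no other published family meeting the criterion, and
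classical results leave little room for one. From any non-regular
language, rational transductions and Boolean operations produce the
whole arithmetical hierarchy~\cite{ZKL}. From $\{a^nb^n \mid n\ge0\}$,
rational transductions, rational operations and intersection produce
every recursively enumerable language~\cite{HH}.

\paragraph{Contributions.}
We show that the criterion nevertheless has a non-regular instance, even
if closure under concatenation, star and shuffle is also required
(Theorem~\ref{thm:main}). It consists of the languages of counter
automata in which a check forbids the values of a particular decidable
set $S$ and resets the counter. A run may perform unboundedly many
checks, on overlapping intervals. This gives a class of infinite systems
on which all RIFPs, including all BSPs, can be verified. The number of
counters induces a strict hierarchy. Hence the family cannot be obtained
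from finitely many languages by transductions and rational operations.

The set $S$ is computed in stages, each of which settles one inclusion.
Two facts make this possible. Non-inclusion has witnesses whose width
does not depend on the modulus used to approximate $S$. Moreover,
equalities between counter values that cannot be destroyed by pumping
hold with bounded delay, so a finite automaton can certify them.

We then prove a constraint on every family that effectively meets the
criterion: any two disjoint members are separated by a regular language
(Theorem~\ref{thm:sep}). It follows that once the complement of the
system is allowed in a property, verification is decidable for the
regular languages and for no other language.

\paragraph{Outline.}
Section~\ref{sec:def} presents the model and states the main theorem.
Section~\ref{sec:zero} proves the bounded delay result, in terms of
weighted automata. Section~\ref{sec:incl} constructs $S$ and proves the
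main theorem. Negation is studied in Section~\ref{sec:neg}. Earlier work
is discussed in Section~\ref{sec:rel}, and open questions in
Section~\ref{sec:conc}.

\section{RIF properties of guarded automata}\label{sec:def}

\subsection{Observers and properties}

A \emph{rational observer}, or rational transduction, is a relation
$\Obs\subseteq A^*\times B^*$ realized by a finite transducer. We write
$\Obs(L)$ for the image of a language $L$. Following~\cite{BM}, an
\emph{RIFP} for $L$ is an inclusion $E_1\subseteq E_2$ between two
expressions built from $L$ with rational observers, union and
intersection. In an \emph{extended RIFP}, the expressions may also use
concatenation, star and shuffle. The \emph{rational operations} are
union, concatenation and star.

\subsection{Guarded automata}

\begin{definition}[Guarded automaton]
A guarded automaton $\A$ with $k\ge1$ counters is a finite automaton,
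with one initial state, in which each transition carries a letter or
$\eps$ together with one of the operations $\nop$, $\inc_i$, $\rst_i$,
$\chk_i$, for $1\le i\le k$. Both $\rst_i$ and $\chk_i$ \emph{clear}
counter $i$. On a path from the initial state, the \emph{value} of an
occurrence of $\chk_i$ is the number of operations $\inc_i$ since $i$
was last cleared, or since the start if it never was.

For $S\subseteq\Nat$, a path is \emph{$S$-valid} if none of its checks
has its value in $S$. The language $L_S(\A)$ consists of the labels of
the $S$-valid accepting paths, and $\G_S$ is the family of all languages
$L_S(\A)$.
\end{definition}

An \emph{accepting path} is any path from the initial state to a final
state, whether valid or not.

\begin{example}\label{ex:server}
A server receives requests $a$ and releases them in batches by an action
$b$, and the batch sizes in $S$ are prohibited. Its traces are the
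prefixes of the words of $\{a^nb\mid n\notin S\}^*$. They are accepted
with one state and one counter. This language is not regular unless $S$
is ultimately periodic.
\end{example}

\begin{proposition}\label{prop:closure}
For every $S$, the family $\G_S$ contains the regular languages and is
effectively closed under rational transductions, rational operations,
intersection and shuffle. Transductions and rational operations do not
increase the maximal number of counters.
\end{proposition}
\begin{proof}
For a transduction, take the product with a transducer that reads and
writes at most one letter per transition. For the rational operations,
use the usual constructions with shared counters, and reset all counters
silently between two factors. For intersection and shuffle, first move
all operations to silent transitions. Then take the synchronous or
asynchronous product, with disjoint sets of counters.\qed
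\end{proof}

\begin{theorem}\label{thm:main}
There is a decidable set $S\subseteq\Nat$, not ultimately periodic, with
the following properties.
\begin{enumerate}
\item Given guarded automata $\A$ and $\B$, it is decidable whether
$L_S(\A)\subseteq L_S(\B)$.
\item Given a guarded automaton $\A$ and an extended RIFP, it is
decidable whether $L_S(\A)$ satisfies it.
\item For every $k\ge1$, some language of $\G_S$ is accepted with $k+1$
counters but not with $k$. Hence $\G_S$ is not generated by finitely
many languages under rational transductions and rational operations.
\end{enumerate}
\end{theorem}

By Example~\ref{ex:server}, this family contains non-regular
prefix-closed languages. Item~2 applies to all the security properties
expressed as RIFPs in~\cite{BM}.

\section{Zero paths in weighted automata}\label{sec:zero}

\subsection{Phased automata}

Consider a finite automaton over an alphabet $\Gamma$, without silent
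transitions, whose transitions carry integer weights. The \emph{weight}
of a path is the sum of the weights of its transitions. Its
\emph{amplitude} is the largest absolute value of the weight of one of
its prefixes, the whole path included.

\begin{definition}[Phased automaton]
Such an automaton is \emph{phased} if its set of states $Q$ is
partitioned into $Q_0,Q_1,\dots,Q_k,Q_\infty$ so that, with $j$ ranging
over $\{1,\dots,k\}$:
\begin{description}
\item[(P1)] each transition stays inside one part, or goes from $Q_0$ to
some $Q_j$, or goes from some $Q_j$ to $Q_\infty$;
\item[(P2)] the transitions inside $Q_0$ and inside $Q_\infty$ have
nonnegative weights;
\item[(P3)] for each $j$, no letter labels both a transition from $Q_0$
to $Q_j$ and a transition inside $Q_j$.
\end{description}
\end{definition}

Let $Q^-=Q\setminus Q_\infty$ and $Q^+=Q\setminus Q_0$. A pair in
$Q_0\times Q_\infty$ is called \emph{crossing}, and so is a path joining
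such a pair. Any other path stays in $Q^-$ or stays in $Q^+$.

A word $\gamma_1\cdots\gamma_n$ is \emph{$M$-coherent} if, for each
$P\in\{Q^-,Q^+\}$, there are \emph{potentials}
$\varphi_0,\dots,\varphi_n:P\to\Int/M\Int$ such that every transition
labelled $\gamma_t$ from $p\in P$ to $q\in P$ has weight
$\varphi_t(q)-\varphi_{t-1}(p)$ modulo $M$.

\begin{proposition}\label{prop:zero}
Let $\W$ be a phased automaton and let $R\subseteq\Gamma^*$ be regular.
Assume that every word of $R$ has an accepting path of weight $0$. Then
there is $D$ such that, for all $M>D$, every $M$-coherent word of $R$
has an accepting path of weight $0$ and amplitude at most $D$.
\end{proposition}

The rest of this section proves the proposition. We fix a morphism $h$
from $\Gamma^*$ to a finite monoid $H$ that recognizes $R$.

\subsection{Blocks and ranks}

For a word $u$, let $\tau(u)$ be the $Q\times Q$ matrix whose entry
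$(p,q)$ is the set of weights of the paths from $p$ to $q$ labelled $u$,
\emph{with positive numbers omitted when $(p,q)$ is crossing}. Define
$\tau_D(u)$ in the same way from the paths of amplitude at most $D$.
Inclusion and intersection of matrices are taken entrywise. Every matrix
below is included in some $\tau(u)$.

A \emph{walk} through matrices $m_1,\dots,m_n$ is a sequence of states
$p_0,\dots,p_n$ with a weight chosen in $m_i(p_{i-1},p_i)$ for each step
$i$. We use the vocabulary of paths for walks. The product
$m_1\cdots m_n$ lists the weights of the walks, again without the
positive numbers in crossing entries. By (P2), a crossing subwalk weighs
no more than the whole walk. Hence the product is associative and
$\tau(uv)=\tau(u)\tau(v)$.

A matrix $m$ is \emph{attainable} at $\eta\in H$ if for every $K\ge0$
there is a word $v$ with
\[ h(v)=\eta \quad\mbox{and}\quad \tau(v)\cap[-K,K]\subseteq m. \]
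Thus all weights not listed in $m$ can be pushed arbitrarily far from
zero. A \emph{$D$-block} is a pair $(u,m)$ such that
$m\subseteq\tau_D(u)$ and $m$ is attainable at $h(u)$.

\begin{lemma}\label{lem:prod}
If $m$ and $m'$ are attainable at $\eta$ and $\eta'$, then $mm'$ is
attainable at $\eta\eta'$. In particular, the product of a $D$-block and
a $D'$-block is a $(D+D')$-block.
\end{lemma}
\begin{proof}
Write $\|m\|$ for the largest absolute value occurring in $m$, or $0$ if
there is none. Given $K$, choose $v$ for $m$ and the bound $K+\|m'\|$.
Then choose $v'$ for $m'$ and the bound $K+\|\tau(v)\|$. Let
$w\in\tau(v)(p,q)$ and $w'\in\tau(v')(q,q')$ with $|w+w'|\le K$. Then
$|w'|\le K+\|\tau(v)\|$, so $w'\in m'(q,q')$. Therefore
$|w|\le K+\|m'\|$, so $w\in m(p,q)$.\qed
\end{proof}

Let $P$ be one of the sets $Q^-,Q^+,Q_1,\dots,Q_k$. Denote by $m_P$ the
Boolean $P\times P$ matrix that marks the nonempty entries of $m$. A
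walk with both ends in $P$ stays in $P$ and is not crossing, so
$(mm')_P=m_Pm'_P$. Let $\Row(m_P)=\{Xm_P\mid X\subseteq P\}$ be the set
of unions of rows of $m_P$, and put $\rk_P(m)=|\Row(m_P)|$. The set
$\Row(m_Pm'_P)$ is an image of $\Row(m_P)$ and a subset of $\Row(m'_P)$.
Hence
\begin{equation}\label{eq:rank}
\rk_P(mm')\le\min(\rk_P(m),\rk_P(m')).
\end{equation}
The \emph{rank} $\rk(m)$ is the sum of the $k+2$ numbers $\rk_P(m)$. It
lies between $1$ and $(k+2)2^{|Q|}$.

\subsection{Lowering the rank}

\begin{lemma}\label{lem:round}
For every $D\ge1$ there is $D'\ge D$ with the following property. Let
$x$ be a nonempty $M$-coherent word, with $M>D'$, that is factorized
into $D$-blocks of rank at most $r$. Then $x$ is the word of a single
$D'$-block, or it can be factorized into $D'$-blocks of rank less than
$r$.
\end{lemma}
\begin{proof}
Let $C$ bound the number of colours defined in Step~2. It depends only
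on $D$, $Q$ and $H$. Put $\Theta=CD$ and $D'=2(\Theta+3D)$.

Call a sequence of blocks \emph{heavy} if some non-crossing walk through
consecutive blocks of the sequence has a weight outside
$[-\Theta,\Theta]$. Divide the factorization of $x$ into groups by
repeatedly removing the shortest heavy prefix. A last group that is not
heavy may remain.

Let $(u_1,m_1),\dots,(u_n,m_n)$ be a group, and put $u=u_1\cdots u_n$
and $m=m_1\cdots m_n$. By minimality, every non-crossing walk through
consecutive blocks of the group has absolute weight at most $\Theta+D$.
A crossing walk of weight at most $0$ has amplitude at most $\Theta+2D$:
it is non-crossing until the step that enters $Q_\infty$, and its weight
does not decrease after that step. Each step is realized by a path of
amplitude at most $D$, so $(u,m)$ is a $(\Theta+3D)$-block.

If there is no heavy group, we are done. Otherwise it suffices to find,
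for each heavy group, a matrix $m'\subseteq m$ of rank less than $r$
that is attainable at $h(u)$. The remaining group is then merged with
its predecessor, using Lemma~\ref{lem:prod} and~\eqref{eq:rank}.

So let the group be heavy. If $\rk(m)<r$, take $m'=m$. If not,
\eqref{eq:rank} shows that for each $P$, \emph{all nonempty products of
consecutive matrices $m_i$ have the same value of $\rk_P$}.

\smallskip\noindent\emph{Step 1: crossing walks.}
Suppose that some $m_i$ has a nonempty entry in $Q_j\times Q_j$, where
$1\le j\le k$. Then so does $m$, since
$\rk_{Q_j}(m)=\rk_{Q_j}(m_i)\ge2$. Thus every letter of $u$ labels a
transition inside $Q_j$. By (P3), none of $m_1,\dots,m_n$ has a nonempty
entry in $Q_0\times Q_j$.

Now take a crossing walk through any sequence of matrices from
$\{m_1,\dots,m_n\}$. By the above, it makes no step inside any of
$Q_1,\dots,Q_k$. So all its steps but at most two lie inside $Q_0$ or
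inside $Q_\infty$, and its negative steps sum to at least $-2D$. If its
weight is at most $0$, its amplitude is therefore at most $2D$.

\smallskip\noindent\emph{Step 2: choosing a loop.}
Fix a walk witnessing heaviness. If it uses $m_i$, let this step go from
$p_{i-1}$ to $p_i$, and let $w_i$ be the weight accumulated after it.
The \emph{colour} of such an index $i$ consists of:
\begin{itemize}
\item the state $p_i$, the matrix $m_i$ and the element
$h(u_1\cdots u_i)$;
\item the Boolean matrices $(m_{i+1}\cdots m_n)_P$ for
$P\in\{Q^-,Q^+\}$;
\item the set $Z_i$ of triples $(p,q,w)$ such that some walk through
$m_1,\dots,m_i$ from $p$ to $q$ has weight $w$ and amplitude at most
$2D$.
\end{itemize}
The accumulated weight leaves $[-CD,CD]$ by steps of size at most $D$,
so the $w_i$ take more than $C$ values. Choose $i<j$ of the same colour
with $w_i\ne w_j$, and put
\[ a=m_1\cdots m_{i-1},\quad b=m_i=m_j,\quad g=m_{i+1}\cdots m_j,\quad
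   c=m_{j+1}\cdots m_n. \]
Then $m=abgc$. By Lemma~\ref{lem:prod} and the equality of colours,
$abg^tc$ is attainable at $h(u)$ for every $t\ge1$.

The set of triples of a sequence of matrices is determined by that of a
prefix and by the remaining matrices. Since $Z_i=Z_j$, repeating
$m_{i+1},\dots,m_j$ does not change this set. By Step~1, $abg^tc$
therefore has the same crossing entries as $m$.

\smallskip\noindent\emph{Step 3: the effect of the loop.}
Fix $P\in\{Q^-,Q^+\}$ and restrict all matrices to $P$. Equality of
colours gives $(gc)_P=c_P$, so $(bg)_Pc_P=b_Pc_P$. The rows of $(bg)_P$
belong to $\Row(b_P)$, because the product $bg$ ends with $m_j=b$. The
map $X\mapsto Xc_P$ is injective on $\Row(b_P)$, because
$bc=m_j\cdots m_n$ and hence $\rk_P(bc)=\rk_P(b)$. It follows that
$(bg)_P=b_P$.

Let $\psi_l$ be the potential on $P$ at the end of the factor
$u_1\cdots u_l$ of $x$. The numbers in one entry of $b$ or of $bg$ are
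congruent modulo $M$ and have absolute value at most $\Theta+D$. So the
nonempty entries are singletons, which we treat as integers. For such an
entry let $d(p,q)=(bg)(p,q)-b(p,q)$. We have
$(bg)(p,q)\equiv\psi_j(q)-\psi_{i-1}(p)$. Reading $b$ first as $m_i$ and
then as $m_j$ gives
\[ d(p,q)\equiv\psi_j(q)-\psi_i(q) \quad\mbox{and}\quad
   d(p,q)\equiv\psi_{j-1}(p)-\psi_{i-1}(p) \pmod M. \]
As $|d(p,q)|\le\Theta+2D<M/2$, the function $d$ is constant on each
column and on each row. In particular, $bg$ is obtained from $b$ by
adding a constant to each row. Such a shift commutes with multiplication
by $g$ on the right. By induction, $bg^t$ has the same nonempty entries
as $b$, and
\begin{equation}\label{eq:pump}
(bg^t)(p,q)=b(p,q)+t\,d(p,q).
\end{equation}

\smallskip\noindent\emph{Step 4: the limit.}
Let $b^\sharp=b\cap bg$. Its non-crossing entries are those of $b$ with
$d=0$, the others being emptied. Let $m'$ agree with $ab^\sharp c$ on
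non-crossing pairs and with $m$ on crossing pairs. Then $m'\subseteq m$.
By Step~2 and~\eqref{eq:pump}, for every $K$ we have
$abg^tc\cap[-K,K]\subseteq m'$ when $t$ is large enough. Hence $m'$ is
attainable at $h(u)$.

For each of the $k+2$ sets $P$, the matrix $b^\sharp_P$ is $b_P$ with
some rows emptied, so $\Row(b^\sharp_P)\subseteq\Row(b_P)$. Now take
$P\in\{Q^-,Q^+\}$ containing the walk fixed in Step~2. Since $p_i=p_j$,
we have $d(p_{i-1},p_i)=w_j-w_i\ne0$. So column $p_i$ is empty in
$b^\sharp_P$ and nonempty in $b_P$, and the inclusion is strict for this
$P$. Thus $\rk(m')\le\rk(b^\sharp)<\rk(b)\le r$.\qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:zero}.}
Let $D_0\ge1$ bound the absolute weights of $\W$. For each letter
$\gamma$, the pair $(\gamma,\tau(\gamma))$ is a $D_0$-block. Obtain $D$
from $D_0$ by applying the map of Lemma~\ref{lem:round} $(k+2)2^{|Q|}$
times.

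Let $x\in R$ be $M$-coherent with $M>D$. We may assume $x\ne\eps$. Ranks
are positive, so repeated use of the lemma yields a $D$-block $(x,m)$.
By attainability with $K=0$, there is a word $v$ with $h(v)=h(x)$ and
$\tau(v)\cap\{0\}\subseteq m\subseteq\tau_D(x)$. Then $v\in R$, so $v$
has an accepting path of weight $0$. The inclusion gives such a path for
$x$, of amplitude at most $D$.\qed

\section{Deciding inclusion}\label{sec:incl}

A \emph{condition} is a pair $(F,N)$ with $N\ge1$ and
$F\subseteq\{0,\dots,N-1\}$. A set \emph{fits} $(F,N)$ if it is the
union of $F$ and some set of positive multiples of $N$. A condition
$(F',N')$ \emph{extends} $(F,N)$ if $N$ divides $N'$ and $F'$ fits
$(F,N)$. In this case, every set that fits $(F',N')$ also fits $(F,N)$.

\begin{proposition}\label{prop:step}
Given a condition $(F,N)$ and guarded automata $\A$ and $\B$, one can
compute an extension $(F',N')$ and a truth value such that the inclusion
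$L_S(\A)\subseteq L_S(\B)$ has this truth value for every $S$ fitting
$(F',N')$.
\end{proposition}

We first prepare the automata. Store the counter values, capped at $N$,
in the control states, and disable the checks whose value is in $F$.
Give both automata the same number $k$ of counters, and make them start
by silently resetting all counters. The languages are unchanged for all
$S\supseteq F$, and now no path from an initial state has a check with
value in $F$.

Let $Q_\B$ be the set of states of $\B$ and $q_0$ its initial state. Put
\[ \kappa=2^{k+3} \quad\mbox{and}\quad W=|Q_\B|\,(k\kappa)^k. \]
Keeping the automata fixed, replace $N$ by a multiple so that $N>W$.

\subsection{Refutations}

Let $\rho=\delta_1\cdots\delta_{n-1}$ be an accepting path of $\A$, and
let $\delta_n$ be an end marker with operation $\nop$. A \emph{position}
is a pair $(t,q)$ with $1\le t\le n$ and $q\in Q_\B$. It is a
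\emph{goal} if $t=n$ and $q$ is final. The \emph{moves} from $(t,q)$
are:
\begin{itemize}
\item each silent transition $q\to q'$ of $\B$, leading to $(t,q')$;
\item if $\delta_t$ reads a letter, each transition $q\to q'$ of $\B$
that reads this letter, leading to $(t+1,q')$;
\item if $t<n$ and $\delta_t$ is silent, a $\nop$ move to $(t+1,q)$.
\end{itemize}
The sequences of moves from $(1,q_0)$ to a goal describe exactly the
accepting paths of $\B$ on the label of $\rho$.

\begin{definition}[Refutation]
A refutation over $\rho$ is a graph with layers $1,\dots,n$ of at most
$W$ nodes each. A node of layer $t$ carries a position $(t,q)$, which is
not a goal, and a set of \emph{live} counters. Some node, the root,
carries $(1,q_0)$ and has no live counter. For each node $\nu$ and each
move from its position, exactly one of the following holds.
\begin{itemize}
\item The move is \emph{cut} at $\nu$. This is allowed only if it checks
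a counter that is live at $\nu$.
\item The move labels one edge from $\nu$ to a node $\nu'$ carrying the
target position. Each counter live at $\nu'$ is live at $\nu$ or is
cleared by the move.
\end{itemize}
There are no other edges. A \emph{thread} for counter $i$ is a path that
starts with an edge clearing $i$, continues with edges that do not clear
$i$, and ends at a node where a move $\chk_i$ is cut. Its \emph{value}
is its number of edges $\inc_i$.
\end{definition}

Note that $i$ is live at every node of the thread after its first edge.

We encode a refutation by a word of length $n$ over a finite alphabet
$\Gamma$. The nodes of each layer are numbered within $\{1,\dots,W\}$.
Letter $t$ records $\delta_t$, the states and live counters of layers
$t$ and $t+1$, the cuts in layer $t$, and the edges whose source is in
layer $t$. Layer $n+1$ is empty.

Let $R$ be the set of codes of refutations in which every thread has as
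value a positive multiple of $N$. This language is effectively regular.
Indeed, being a code is a local property, and a finite automaton can
guess an offending thread while remembering its value modulo $N$ and
whether it is zero.

For a word of $R$, a thread for $i$ has at most $W$ edges $\inc_i$ with
source in a given layer. Otherwise two among $W+1$ successive such edges
would have the same source. Removing the cycle between these sources
would give a thread whose value is smaller by a number in
$\{1,\dots,W\}$, which is impossible since $N>W$.

\subsection{Comparing threads with checks}

We build a weighted automaton $\W$ over $\Gamma$ as the product of two
components, whose weights are added.

The first component selects a thread. Its states are $\wait$, $\done$
and the pairs $(\nu,i)$ with $1\le\nu\le W$ and $1\le i\le k$. Both
$\wait$ and $\done$ have loops of weight $0$ on all letters. A
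\emph{fragment} for $i$ in a letter is a possibly empty path along the
recorded edges, such that $i$ is live at all its nodes, no edge clears
$i$, and at most $W$ edges are $\inc_i$. A fragment gives transitions
whose weight is its number of edges $\inc_i$, with the following sources
and targets.
\begin{itemize}
\item The source may be $(\nu,i)$ if the fragment starts at node $\nu$
of the first recorded layer. It may be $\wait$ if the fragment starts at
the target of a recorded edge clearing $i$.
\item The target is $(\nu',i)$ if the fragment ends at node $\nu'$ of
the second recorded layer. It is $\done$ if the fragment ends at a node
of the first layer where a move $\chk_i$ is cut.
\end{itemize}

The second component selects a check of $\rho$. Its states are
$0,1,\dots,k,\infty$, with loops on $0$ and $\infty$ for all letters.
For $1\le j\le k$, a letter recording $\delta$ allows $0\to j$ if
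$\delta$ clears $j$, allows $j\to j$ if it does not, and allows
$j\to\infty$ if $\delta$ performs $\chk_j$. The transition $j\to j$ has
weight $-1$ if $\delta$ performs $\inc_j$. All other weights are $0$.

The initial state of $\W$ is $(\wait,0)$ and its final state is
$(\done,\infty)$. The partition given by the second component makes $\W$
phased.

The \emph{profile} of a thread is the vector $y\in\Nat^n$ such that
$y_t$ counts its increments with source in layer $t$. The profile of a
check in a sequence of moves is defined likewise. The profile of a check
of $\rho$ is the vector $\lambda\in\{0,1\}^n$ that marks the increments
counted in its value. We write $y[t]=y_1+\dots+y_t$, so that $y[n]$ is
the value. Two vectors $y$ and $\lambda$ are \emph{$D$-close} if
$y[n]=\lambda[n]$ and $|y[t]-\lambda[t]|\le D$ for all $t$.

On a word of $R$, each accepting path of $\W$ selects a thread and a
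check of $\rho$, and every such pair can be selected. If their profiles
are $y$ and $\lambda$, the weight after $t$ letters is
$y[t]-\lambda[t]$.

\begin{lemma}\label{lem:sound}
From a word of $R$ that has no accepting path of weight $0$ in $\W$, one
can compute an extension $(F',N')$ of $(F,N)$ such that
$L_S(\A)\not\subseteq L_S(\B)$ for every $S$ fitting $(F',N')$.
\end{lemma}
\begin{proof}
Let $X$ be the finite set of values of threads. It consists of positive
multiples of $N$ and contains no value of a check of $\rho$. Put
$F'=F\cup X$. Let $N'$ be a positive multiple of $N$ exceeding all
elements of $X$ and all values of checks of $\rho$.

If $S$ fits $(F',N')$, then $\rho$ is $S$-valid. Take an accepting path
of $\B$ with the same label, and follow its moves in the refutation from
the root. No node carries a goal, so some move is cut. The value of this
check is the value of a thread, and thus lies in $X\subseteq S$. So the
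path is not $S$-valid.\qed
\end{proof}

The next lemma goes in the other direction. Its main point is that the
width $W$ suffices for all $D$ and $M$.

\begin{lemma}\label{lem:complete}
Let $D\ge0$, and let $M>2D+1$ be a multiple of $N$. Assume that
$L_S(\A)\not\subseteq L_S(\B)$ for some $S$ fitting $(F,M)$. Then some
$M$-coherent word of $R$ has no accepting path in $\W$ of weight $0$ and
amplitude at most $D$.
\end{lemma}
\begin{proof}
Fix an $S$-valid accepting path $\rho$ of $\A$ whose label is not in
$L_S(\B)$. Call $y\in\Nat^n$ \emph{bad} if $y[n]$ is a positive multiple
of $M$ and $y$ is not $D$-close to the profile of any check of $\rho$.
Every sequence of moves from $(1,q_0)$ to a goal contains a check with
value in $S\setminus F$. The profile of this check is bad, since $\rho$
is $S$-valid.

\smallskip\noindent\emph{Step 1: classes of pasts.}
A \emph{$t$-past} is a vector of $\Nat^n$ supported in $\{1,\dots,t\}$,
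and a \emph{$t$-future} is one supported in $\{t,\dots,n\}$. For
$t$-pasts, write $y\sim_t y'$ if $y[n]\equiv y'[n]\pmod M$ and, for
every $t$-future $z$, the vector $y+z$ is bad exactly when $y'+z$ is.
Adding $1$ to coordinate $t$ preserves $\sim_t$, and $y\sim_t y'$
implies $y\sim_{t+1}y'$. We claim that \emph{at most $\kappa$ classes of
$\sim_t$ have a given residue modulo $M$}.

Only the checks of $\rho$ whose value is divisible by $M$ matter. Sort
their profiles $\lambda$ into groups. The first group contains those
with $\lambda[t-1]=0$. The second contains the others whose check is
among $\delta_1,\dots,\delta_{t-1}$. Each remaining profile forms a
group by itself. There is at most one of these per counter, so there are
at most $k+2$ groups.

Say that a $t$-past $y$ \emph{follows} $\lambda$ if
\[ |y[s]-\lambda[s]|\le D \mbox{ for all } s<t
   \quad\mbox{and}\quad -D\le y[n]-\lambda[t-1]\le D+1. \]
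The \emph{signature} of $y$ tells whether $y=0$ and which groups contain
a profile followed by $y$. There are at most $\kappa$ signatures.

Let $y$ and $y'$ have the same signature and the same residue, and let
$z$ be a $t$-future. Then $(y+z)[n]$ is a positive multiple of $M$
exactly when $(y'+z)[n]$ is. Suppose that this holds and that $y+z$ is
$D$-close to $\lambda$. Then $y$ follows $\lambda$, since
$y[t-1]\le y[n]\le(y+z)[t]$ and $\lambda_t\le1$. So $y'$ follows some
$\lambda'$ of the same group. We may take $\lambda'=\lambda$ unless this
is the second group, because the profiles of the first group are all
followed by the same pasts.

In all cases, $\lambda$ and $\lambda'$ agree from coordinate $t$ on, and
$\lambda[t-1]\equiv\lambda'[t-1]\pmod M$. The integers
$y[n]-\lambda[t-1]$ and $y'[n]-\lambda'[t-1]$ are thus congruent. They
lie in $[-D,D+1]$, so they are equal. Hence $y'+z$ is $D$-close to
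$\lambda'$. By symmetry $y\sim_t y'$, which proves the claim.

\smallskip\noindent\emph{Step 2: blocking patterns.}
A \emph{pattern} at $(t,q)$ is a partial map $\sigma$ from counters to
classes of $\sim_t$. It \emph{stops} a sequence of moves from $(t,q)$ if
the sequence contains a move $\chk_i$ such that:
\begin{itemize}
\item either $i$ is cleared earlier in the sequence, and the profile of
this check is bad;
\item or $i$ is not cleared earlier, $i\in\dom\sigma$, and $y+z$ is bad
for $y\in\sigma(i)$, where the $t$-future $z$ counts the moves $\inc_i$
preceding this check.
\end{itemize}
A pattern is \emph{blocking} if it stops every sequence of moves from
$(t,q)$ to a goal.

At each position, at most $(k\kappa)^k$ blocking patterns are minimal
under restriction. To see this, let $\sigma$ be non-blocking, and fix a
sequence to a goal that it does not stop. A blocking extension of
$\sigma$ must stop this sequence by means of a counter
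$i\notin\dom\sigma$. Given $i$, the residue of the class assigned to $i$
is determined. By Step~1, every blocking extension of $\sigma$ therefore
extends one of at most $k\kappa$ patterns that are defined on one more
counter. Starting from the empty pattern, this yields a tree of depth at
most $k$ and degree at most $k\kappa$. Every minimal blocking pattern is
one of its leaves.

\smallskip\noindent\emph{Step 3: the refutation.}
The nodes carrying $(t,q)$ are the minimal blocking patterns $\sigma$ at
$(t,q)$, with live set $\dom\sigma$. A layer has at most $W$ nodes. No
pattern is blocking at a goal. The empty pattern is blocking at
$(1,q_0)$, because $\B$ clears all counters before its first check. It
is the root.

Consider a node $\sigma$ of layer $t$ and a move from its position. Cut
the move if it is $\chk_i$ with $i\in\dom\sigma$ and the vectors of
$\sigma(i)$ are bad. Otherwise update $\sigma$ to $\sigma'$ as follows.
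An increment of a live counter adds $1$ to coordinate $t$ of its class.
A cleared counter receives the class of $0$. If the move advances to
layer $t+1$, each class is then replaced by the class of $\sim_{t+1}$
containing it.

The pattern $\sigma'$ is blocking at the target position. Indeed, take a
sequence from there to a goal and put the move in front of it. The
result is stopped by $\sigma$, at a check other than the first move,
since that move is not cut. The same check shows that $\sigma'$ stops
the sequence. We direct the edge to a minimal blocking restriction of
$\sigma'$.

Along a thread for $i$, the class $\sigma(i)$ contains the profile
accumulated so far. Hence every thread has a bad profile. The code $x$ of
this refutation thus belongs to $R$, and it has no accepting path of
weight $0$ and amplitude at most $D$.

\smallskip\noindent\emph{Step 4: coherence.}
We define the potentials after $t$ letters of $x$ on each component of
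$\W$, and add them. In the first component, $\wait$ and $\done$ receive
$0$. The state $(\nu,i)$ receives the residue of $\sigma(i)$, where
$\sigma$ is node $\nu$ of layer $t+1$, or $0$ if this is undefined. All
fragments respect these values, since the residue is $0$ after a
clearing edge and at a cut.

In the second component, $0$ and $\infty$ receive $0$. For $Q^-$, the
state $j$ receives minus the value of counter $j$ after
$\delta_1\cdots\delta_t$. For $Q^+$, it receives the number of
operations $\inc_j$ in $\delta_{t+1}\cdots\delta_n$ before $j$ is next
cleared, or before the end if it never is. In both cases, each
transition within the set has the required weight. So $x$ is
$M$-coherent.\qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:step}.}
Run two enumerations in parallel. The first looks for a word of $R$
without an accepting path of weight $0$. If it finds one,
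Lemma~\ref{lem:sound} provides an extension on which the inclusion is
false.

The second looks for $D$ and a multiple $M>2D+1$ of $N$ such that every
$M$-coherent word of $R$ has an accepting path of weight $0$ and
amplitude at most $D$. For given $D$ and $M$, this is an inclusion of
regular languages, since a finite automaton can guess potentials and can
store a bounded weight. If such a pair is found,
Lemma~\ref{lem:complete} shows that the inclusion is true for every set
fitting $(F,M)$.

By Proposition~\ref{prop:zero}, one of the two enumerations succeeds.\qed

\subsection{The set of forbidden values}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Effectively enumerate all pairs $(\A_e,\B_e)$, $e\ge1$, of guarded
automata, and let $(F_0,N_0)=(\emptyset,1)$. At stage $e$, apply
Proposition~\ref{prop:step} to $(F_{e-1},N_{e-1})$, $\A_e$ and $\B_e$.
It returns a truth value and a condition $(F',N')$. Put
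\[ (F_e,N_e)=(F'\cup\{N'\},\,2N') \quad\mbox{and}\quad
   S=\bigcup_{e\ge0}F_e. \]
Each condition extends the preceding ones, so $S$ fits all of them. The
set $S$ is decidable, since its elements below $N_e\ge2^e$ are those of
$F_e$. It is infinite, and for each $e$ almost all its elements are
multiples of $N_e$. Hence its gaps tend to infinity, and it is not
ultimately periodic.

To decide $L_S(\A_e)\subseteq L_S(\B_e)$, run the construction up to
stage $e$ and return the truth value found there. This proves item~1.
Item~2 follows by Proposition~\ref{prop:closure}.

For item~3, define for every $T\subseteq\Nat$
\[ U_T=\{w\in\{a_1,\dots,a_{k+1}\}^*\mid |w|_{a_i}\notin T
   \mbox{ for all } i\}, \]
where $|w|_a$ is the number of occurrences of $a$ in $w$. A single
guarded automaton with $k+1$ counters accepts $U_T$ for every $T$.
Suppose that $L_S(\B)=U_S$, where $\B$ has $k$ counters. Both inclusions
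are settled during the construction. So there is a condition $(F,N)$
such that $L_T(\B)=U_T$ for \emph{every} $T$ fitting $(F,N)$. As before,
we may assume that no check of $\B$ takes a value in $F$.

Let $m\ge|Q_\B|$ be a multiple of $N$. The word
$(a_1^m\cdots a_{k+1}^m)^2$ belongs to $U_F$, so it has an accepting
path. Divide this path into $2k+2$ parts reading the successive powers.
In part $s$, choose a cycle that reads $\ell_s\ge1$ letters, and
traverse it $1+Nn_s$ times, where $n_s\ge1$ is a variable. The number of
letters $a_i$ in the new label is
\[ f_i=2m+N(\ell_in_i+\ell_{k+1+i}\,n_{k+1+i}). \]
Taking $T=F\cup\{f_i\}$ shows that, for every $i$ and all values of the
variables, the new path has a check of value $f_i$.

The interval counted by a check consists of pieces of the original path,
of complete repetitions of cycles that do not clear its counter, and of
at most two incomplete copies of cycles that do. So all values of checks
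are given by a fixed finite list of affine functions of the $n_s$. For
each counter, at most one such interval spans the boundary between parts
$k+1$ and $k+2$, and its value is a fixed affine function. We can thus
choose the list so that at most $k$ of its members involve variables
from both halves.

Finitely many proper affine subspaces cannot cover all vectors of
positive integers. Hence each $f_i$ is a member of the list. But
$f_1,\dots,f_{k+1}$ are distinct and involve both halves, a
contradiction. The last assertion of item~3 follows from
Proposition~\ref{prop:closure}.\qed

\section{RIF properties with negation}\label{sec:neg}

\subsection{Long completions}

We use the following theorem of Krob~\cite{Krob}, for which a direct
proof is given in~\cite{ABK}. \emph{It is undecidable whether a given
finite automaton with integer weights has, on every word, an accepting
path of weight at least $0$.} Up to a change of sign, this is the
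universality problem for min-plus automata.

A language $K$ has \emph{long completions} if the lengths of the
shortest words of its nonempty quotients $u^{-1}K=\{z\mid uz\in K\}$ are
unbounded.

\begin{lemma}\label{lem:long}
Let $K$ be a fixed language with long completions. It is undecidable,
given rational observers $\Obs_1$ and $\Obs_2$, whether
$\Obs_1(K)\subseteq\Obs_2(K)$.
\end{lemma}
\begin{proof}
Take an automaton over $\Gamma$ with weights in $[-b,b]$, and fresh
letters $\#$ and $\diamond$. The observer $\Obs_1$ splits its input as
$uz$ and outputs any word $u\#x\diamond^j$ with $x\in\Gamma^*$ and
$|z|\le b|x|+j$. The observer $\Obs_2$ does the same under the condition
$|z|\le b|x|+w+j$, where $w$ is the weight of some accepting path on
$x$. Both are rational. For $\Obs_2$, simulate a transition of weight
$w'$ while reading at most $b+w'$ letters of $z$, and read at most one
letter for each $\diamond$.

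If every word has an accepting path of nonnegative weight, the inclusion
holds. Otherwise let $x$ be a word with no such path. Choose $u$ such
that a shortest word of $u^{-1}K$ has length $b|x|+j$ for some $j\ge0$.
Then $u\#x\diamond^j$ is in $\Obs_1(K)$ but not in $\Obs_2(K)$.\qed
\end{proof}

\begin{remark}
By reversing the transducers, the lemma also applies when the mirror
image of $K$ has long completions. This explains two restrictions of our
model. Decrements that block at zero would give the language
$\{a^nb^j\mid j\le n\}$. Checks that do not clear their counter would
give $\{a^nb^j\mid n+1,\dots,n+j\notin S\}$. Both mirror images have
long completions, the second because the set $S$ constructed above is
infinite and has unbounded gaps. So either feature would make inclusion
undecidable.
\end{remark}

\subsection{Regular separation}

\begin{theorem}\label{thm:sep}
Let $K_0,K_1\subseteq A^*$ be disjoint languages. Assume that inclusion
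is decidable between expressions built from $K_0$ and $K_1$ with
rational observers and intersection. Then some regular language contains
$K_0$ and is disjoint from $K_1$.
\end{theorem}
\begin{proof}
The language $\{u\#u'\#z\mid uz\in K_0,\ u'z\in K_1\}$ is the
intersection of a rational image of $K_0$ and a rational image of $K_1$.
By Lemma~\ref{lem:long}, it does not have long completions. So there is
$\ell$ such that every nonempty set $u^{-1}K_0\cap u'^{-1}K_1$ contains
a word of length at most $\ell$. Let
\[ C(u)=\{u'\in A^*\mid u^{-1}K_0\cap u'^{-1}K_1=\emptyset\}. \]
This set depends only on the words of $u^{-1}K_0$ of length at most
$\ell$, so there are finitely many sets $C(u)$.

Take them as the states of an automaton with initial state $C(\eps)$.
There is a transition labelled $a$ from $C$ to $C'$ when
$Ca\subseteq C'$, and $C$ is final when $C\cap K_1=\emptyset$. We have
$C(u)a\subseteq C(ua)$, and $C(u)$ is final for $u\in K_0$. Hence all
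words of $K_0$ are accepted. Disjointness gives $\eps\in C(\eps)$, so by
induction any word leading to a state $C$ belongs to $C$. Hence no word
of $K_1$ is accepted.\qed
\end{proof}

The theorem applies to any two disjoint members of a family that
effectively meets the criterion of~\cite{BM}, and in particular to the
family of Theorem~\ref{thm:main}. Taking $K_1$ to be the complement of
$K_0$ gives the nontrivial direction of the following dichotomy.

\begin{corollary}\label{cor:neg}
Let $L\subseteq A^*$ be any language. The RIFPs for $L$ whose
expressions may also use the atom $A^*\setminus L$ form a decidable
problem if and only if $L$ is regular.
\end{corollary}

\section{Related works}\label{sec:rel}

The framework and the decidability result that we extend are due to
B\'erard and Mullins~\cite{BM}. For infinite systems, the results they
discuss concern particular properties. Best and Darondeau~\cite{BD}
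decide selective declassification for a class of Petri nets. D'Souza et
al.~\cite{DHRS} obtain undecidability results for pushdown systems,
along with some restricted decidable cases. Theorem~\ref{thm:main}
treats a different class of systems, on which it covers all RIFPs.

The closest language-theoretic work is that of Zetzsche, Kuske and
Lohrey~\cite{ZKL}. Their theorem implies that a non-regular language
leads to undecidability when transductions and Boolean operations can be
nested freely. Corollary~\ref{cor:neg} needs only the complement of the
language itself, although it does not yield their description of the
definable languages. Theorem~\ref{thm:main} shows that some negation is
necessary, even in the presence of intersection, star and shuffle.

Several of our tools have known origins. Counters with increments,
resets and checks are used in the theory of regular cost
functions~\cite{Col}, where the checked values are compared with a
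bound. Thinniyam and Zetzsche~\cite{TZ} use counters with specially
chosen numerical predicates to build families that separate decision
problems. Our construction of $S$ by stages follows the extension method
of computability theory~\cite{KP}.

Filiot, Jecker, L\"oding and Winter~\cite{FJLW} prove that inclusion
between finite-valued transducers implies inclusion with bounded delay.
Proposition~\ref{prop:zero} is in the same spirit. It assumes no bound
on the number of weights of a word, and draws its conclusion only for
coherent words. The descent by pumping in Lemma~\ref{lem:round} adapts
the stabilization technique developed by Leung~\cite{Leung} and
Simon~\cite{Simon} for distance automata. Here the weights have both
signs, and coherence serves to control cancellation.

Finally, the count of minimal blocking patterns is the bounded search
tree argument for hitting sets~\cite{DF}. The automaton in the proof of
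Theorem~\ref{thm:sep} follows the passage from finitely represented
invariants to regular separators given by Czerwi\'nski et
al.~\cite{CLM} for well-structured systems.

\section{Conclusion}\label{sec:conc}

We have extended the decidability of RIFPs from the regular languages to
a family of counter languages closed under rational transductions,
rational operations, intersection and shuffle. We have also shown that
no non-regular language remains decidable when its complement is
available in properties.

Two questions are left open. First, our procedure comes with no
complexity bound, so the PSPACE bound stated in~\cite{BM} for regular
languages is not extended. Can a non-regular family meet the criterion
with an elementary inclusion algorithm? Second, our set $S$ is defined
through an enumeration of all inclusion problems. It would be
interesting to know whether a set with a simple arithmetical description
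can take its place.

\end{document}
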